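# Scales and Amplifiers: A Dichotomy for Well-Behaved Modular Argumentation Semantics on [0,1]

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which modular semantics can be evaluated on all bipolar weighted argumentation graphs. We consider degrees in $[0,1]$ and a class of *regular* semantics that contains all well-behaved semantics of Mossakowski and Neuhaus on this domain. Convergence is usually proved with the contraction principle, and we prove a converse. If a regular semantics converges for all graphs, then one increasing change of scale, the same for all graphs, makes all its update maps non-expansive in the maximum norm.

For resilient semantics, such a scale exists exactly when damped iteration, with any step size below $1$, converges for all graphs. For Lipschitz updates, the same equivalence holds in continuous time. If there is no scale, finding an $\varepsilon$-approximate fixpoint is PPAD-hard for some constant $\varepsilon$. If there is one and the update rule is efficiently computable, it takes polynomial time for every constant $\varepsilon$.

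As an application, we give a well-behaved semantics that converges for all graphs and is open-minded at every initial weight in $(0,1)$. No regular semantics achieves this at every weight in $[0,1]$.

## 1 Introduction

Dung's argumentation graphs [6] have been extended with supports and with numerical initial weights [2, 10]. A *modular* semantics for such graphs computes the acceptability degree of an argument in two steps: it aggregates the degrees of the parents, and then lets the aggregate act on the initial weight. In a cyclic graph this is a fixpoint equation, which one tries to solve by iteration.

Mossakowski and Neuhaus [10] proposed to study convergence for whole classes of semantics. They showed that every well-behaved semantics based on *sum* diverges on some graph, whereas certain semantics based on *top* always converge. Potyka [13] traced the positive results to the contraction principle. He observed that they sacrifice *open-mindedness*, the ability of sufficient evidence to move a degree close to $0$ or $1$, and he proposed continuous-time evaluation as a remedy.

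These results leave the design question open: which semantics can be evaluated on *all* graphs? Contraction could be one of many mechanisms for convergence, and divergence could be a defect of the algorithm only.

Our contributions concern regular semantics on $[0,1]$ (Definition 1).

1. A semantics that converges for all graphs is non-expansive in a single scale. For resilient semantics, this condition exactly characterises convergence of damped iteration and, for Lipschitz updates, of continuous-time evaluation. It characterises convergence of undamped iteration up to taking limits of semantics (Theorem 1).
2. The same condition separates polynomial-time approximation, for efficiently computable rules, from PPAD-hardness (Theorem 2).
3. Convergence for all graphs is compatible with open-mindedness on $(0,1)$, but not on $[0,1]$ (Theorems 7 and 8).
4. Euler-based semantics can diverge at indegree $5$. This closes the gap between the bounds $4$ and $6$ of [10] (Theorem 9).

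The proofs rest on one consequence of the characteristics in [10]. By *strengthening* and *weakening*, an argument with one attacker and one supporter compares their degrees, and so carries a small variation from any part of $(0,1)$ to any other. These comparisons can play the role that translations play in the construction of Haar measure. Either the construction yields a scale, or acyclic graphs can amplify arbitrarily small variations and hence compute Boolean functions.

Section 2 fixes the notions. Section 3 states the dichotomy and constructs the scale. Sections 4 and 5 treat convergence and divergence, and Section 6 applies the results to particular semantics. Section 7 discusses related work and Section 8 concludes. The longer constructions are in the appendix.

## 2 Basic Concepts

A *graph* has finitely many arguments $1,\dots,n$, disjoint attack and support relations, and initial weights $w\in[0,1]^n$. The attackers and supporters of an argument are its *parents*.

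We identify a semantics with its update rule $F(w;A,S)\in[0,1]$. Here $w$ is the weight of an argument, and $A$ and $S$ are the multisets of degrees of its attackers and supporters. A modular semantics with aggregation function $\alpha$ and influence function $\iota$ has $F(w;A,S)=\iota(\alpha(A,S),w)$. Applying $F$ to all arguments of a graph gives the *update map* $U:[0,1]^n\to[0,1]^n$. Fixing $w$, $|A|$ and $|S|$ gives a function of the parents' degrees, which we call a *gate*.

**Definition 1 (Regular Semantics).** A semantics $F$ is *regular* if the following hold.

- **(R1)** For fixed $|A|$ and $|S|$, $F$ is continuous in the weight and the degrees. It is non-increasing in each attacker and non-decreasing in each supporter.
- **(R2)** Removing a parent of degree $0$ does not change $F$, and $F(w;A,A)=w$.
- **(R3)** For $w\in(0,1)$, the *comparator* $C_w(x,y)=F(w;\{y\},\{x\})$ is greater than $w$ if $x>y$ and less than $w$ if $x<y$.

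It is *resilient* if $w>0$ implies $F(w;A,S)>0$, and $w<1$ implies $F(w;A,S)<1$.

Every well-behaved modular semantics on $[0,1]$ in the sense of [10] is regular. *Continuity* and *reinforcement* give (R1). *Neutrality*, *independence*, *stability* and the non-strict parts of *strengthening* and *weakening* give (R2). Their strict parts, together with *reinforcement*-$\iota$, give (R3). DF-QuAD [16] and max Euler-based semantics [10] are regular as well.

**Definition 2 (Evaluation Scheme).** A *scheme* starts at $x(0)=w$ and follows either
$$x(t+1)=(1-h)\,x(t)+h\,U(x(t))\qquad\text{or}\qquad \dot x=U(x)-x. \tag{1}$$
The first is iteration with *step size* $h\in(0,1]$. The second is the *continuous scheme*; whenever we use it, we assume, as in [13], that each gate is Lipschitz.

The iteration of [10] is the case $h=1$. Put $\kappa=1-h$ in discrete time and $\kappa=e^{-1}$ in continuous time. If $s<t$ and $U(x(u))_i\in[p,q]$ at all times $u\in[s,t)$, then
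$$x_i(t)\in\kappa^{t-s}x_i(s)+(1-\kappa^{t-s})\,[p,q]. \tag{2}$$
In discrete time, time intervals consist of integers.

## 3 Characterisation of Convergent Semantics

### 3.1 The Dichotomy

**Definition 3 (Scale).** A *scale* is a continuous, strictly increasing map $\varphi:[0,1]\to[-\infty,\infty]$. Put $d(x,y)=|\varphi(x)-\varphi(y)|$, with $d(x,x)=0$, and extend $d$ to vectors by taking the maximum over the coordinates. A semantics is *non-expansive* if there is one scale such that
$$d(g(x),g(y))\le d(x,y)$$
for every gate $g$ and all inputs $x,y$.

**Definition 4 (Stretching).** Let $f(x)$ be the degree of some argument in an acyclic graph, as a function of the weight $x$ of one parentless argument. The graph *stretches an interval* if $f(p)<p<q<f(q)$ for some such $f$ and some $p,q$.

**Theorem 1.** For a regular and resilient semantics $F$, the following are equivalent.

- (a) $F$ is non-expansive.
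- (b) No acyclic graph stretches an interval.
- (c) For some step size $h\in(0,1)$, $F$ converges for all graphs.
- (d) For every step size $h\in(0,1)$, $F$ converges for all graphs.
- (e) $F$ is a pointwise limit of regular, resilient semantics that converge for all graphs with $h=1$.

If the gates are Lipschitz, these are also equivalent to:

- (f) The continuous scheme converges for all graphs.

Moreover, even without resilience, convergence for all graphs under any one scheme, including $h=1$, implies (a).

An *$\varepsilon$-solution* of a graph is a vector $x\in[0,1]^n$ with $\|U(x)-x\|_\infty\le\varepsilon$. One always exists, by Brouwer's theorem.

**Theorem 2.** Let $F$ be regular, and consider graphs with rational weights.

- (i) Suppose that $F$ is non-expansive and can be evaluated to any fixed precision in polynomial time. Then for each fixed $\varepsilon>0$, an $\varepsilon$-solution can be found in polynomial time.
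- (ii) If $F$ is not non-expansive, then for some $\varepsilon>0$ finding an $\varepsilon$-solution is PPAD-hard, even for graphs of bounded indegree.

The proofs occupy the rest of this section and the next two.

### 3.2 Constructing the Scale

A *formula* is a finite tree whose inner nodes are gates and whose leaves are constants or variables. A *box* $B$ assigns a closed interval to each variable. The *range* $\Gamma(B)$ of a formula $\Gamma$ is the set of its values when each variable leaf varies *independently* in its interval. It is a closed interval.

**Definition 5 (Amplifying Semantics).** Let $J_\delta=[\frac12-\delta,\frac12+\delta]$. Let $W(\delta)$ be the supremum of the lengths of $\Gamma(J_\delta)$ over all formulas $\Gamma$ in one variable. A semantics is *amplifying* if $W(\delta)$ does not tend to $0$ as $\delta\to0$.

**Theorem 3.** A regular semantics that is not amplifying is non-expansive.

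**Proof.** *Counting steps.* Write $x\sim_\delta y$ if $x$ and $y$ lie in a common range $\Gamma(J_\delta)$. This relation is symmetric, and it is reflexive because constants are formulas. Gates preserve it, because a gate applied to formulas is a formula.

Let $N_\delta(x,y)\in\mathbb N\cup\{\infty\}$ be the least number of $\sim_\delta$-steps from $x$ to $y$. Padding chains to equal length shows that every gate $g$ satisfies
$$N_\delta(g(x),g(y))\le\max_i N_\delta(x_i,y_i). \tag{3}$$
Ranges are intervals, so a step can be split at any intermediate point. For $x\le y\le z$ it follows that $N_\delta(x,y)$ and $N_\delta(y,z)$ are at most $N_\delta(x,z)$, and that
$$N_\delta(x,z)\le N_\delta(x,y)+N_\delta(y,z)\le N_\delta(x,z)+1. \tag{4}$$
For a closed interval $J$, write $N_\delta(J)$ for the value at its endpoints.

*Comparing intervals.* Let $J$ be non-degenerate with midpoint $u$, and let $w\in(0,1)$. By (R3), the interval $J^w=C_w(J,u)$ has $w$ in its interior. By (3),
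$$N_\delta(J^w)\le N_\delta(J). \tag{5}$$
Any compact interval $I\subset(0,1)$ can be cut into finitely many pieces, each contained in some $J^w$. Hence
$$N_\delta(I)\le c(I,J)\,N_\delta(J), \tag{6}$$
where the finite constant $c(I,J)$ depends only on $I$ and $J$.

*Passing to the limit.* Put $M_\delta=N_\delta([\frac14,\frac34])$. This is finite by (6), since $N_\delta(J_\delta)=1$. Also $M_\delta\ge 1/(2W(\delta))\to\infty$. Along a non-principal ultrafilter on $\delta=\frac12,\frac13,\dots$, define
$$D(x,y)=\lim N_\delta(x,y)/M_\delta\in[0,\infty].$$
Then $D$ inherits (3), (5), (6) and monotonicity under inclusion of intervals. By (4), it is additive on adjacent intervals. Since $D([\frac14,\frac34])=1$, (6) shows that $D$ is finite on compact subintervals of $(0,1)$ and positive on non-degenerate ones. So there is a strictly increasing $\varphi:(0,1)\to\mathbb R$ with $D(x,y)=|\varphi(x)-\varphi(y)|$ on $(0,1)$.

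*Continuity.* Suppose $\varphi$ has a jump of size $\gamma>0$ at $w$. By (5), every non-degenerate $J$ has $D(J)\ge D(J^w)\ge\gamma$. Cutting $[\frac14,\frac34]$ into more than $1/\gamma$ pieces contradicts additivity. Hence $\varphi$ is continuous, and its limits at $0$ and $1$ extend it to a scale.

*Non-expansiveness.* We have $d\le D$ on $[0,1]$, with equality on $(0,1)$. Therefore (3) gives $d(g(x),g(y))\le d(x,y)$ when all inputs lie in $(0,1)$. For general inputs, clip all coordinates to $[\theta,1-\theta]$, which does not increase $d(x,y)$, and let $\theta\to0$. The inequality survives because $g$ is continuous and $d$ is lower semicontinuous. ∎

## 4 Convergence

In this section $F$ is regular and non-expansive with scale $\varphi$. An infinite end of the scale forces the characteristic that [10] calls *stickiness*.

**Lemma 1.** If $\varphi(0)=-\infty$, then $F(0;A,S)=0$ for all $A,S$. If $\varphi(1)=\infty$, then $F(1;A,S)=1$ for all $A,S$.

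**Proof.** By (R2) we may add parents of degree $0$ until $|A|=|S|$. The corresponding gate of weight $0$ has value $0$ at $(\frac12,\dots,\frac12)$. Every interior input has finite distance from this point, so its value has finite distance from $0$ and therefore equals $0$. Continuity covers the remaining inputs. The second claim is proved in the same way. ∎

Suppose that $F$ is also resilient, and fix a graph. Let $X_i$ be the range of the $i$-th component of $U$. It is a compact interval, and it contains $w_i$ by (R2). By resilience and Lemma 1, either $\varphi$ is finite on $X_i$ or $X_i$ is a single point. Thus $d$ is a metric on $X=\prod_iX_i$ that induces the usual topology, and $U:X\to X$ is non-expansive.

**Theorem 4.** If $F$ is regular, resilient and non-expansive, then every step size $h\in(0,1)$ gives convergence to a fixpoint for all graphs. So does the continuous scheme, if the gates are Lipschitz.

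The averaging in (1) takes place in the original coordinates. The scheme itself therefore need not be non-expansive for $d$, and we give a direct argument.

**Proof.** A box $B$ with $U(B)\subseteq B$ is forward invariant under (1). In continuous time this follows by Euler approximation. Closed $d$-balls in $X$ around a fixpoint are such boxes. So the distance from a trajectory in $X$ to any fixpoint is non-increasing, and it suffices to find a fixpoint among the limit points of the trajectory.

By Zorn's lemma, the set of limit points contains a minimal non-empty compact forward invariant set $M$. Every trajectory in $M$ is dense in $M$. Let $Y$ be the set of coordinates that are not constant on $M$, and suppose $Y\ne\emptyset$.

Freeze the other coordinates at their values on $M$. This gives a non-expansive self-map of $\prod_{j\in Y}X_j$, which has a fixpoint $p$ by Brouwer's theorem. Trajectories in $M$ follow the frozen system, so $\max_{j\in Y}d(x_j,p_j)$ is non-increasing along them. Its minimisers in $M$ form a compact forward invariant set. By minimality it therefore has a constant value $\beta$ on $M$.

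Take a trajectory in $M$. For $j\in Y$, both $x_j(t)$ and $U(x(t))_j$ stay in the interval
$$B_j=\{y\in X_j: d(y,p_j)\le\beta\}.$$
At each time some $x_j(t)$ has distance exactly $\beta$ from $p_j$, and so is an endpoint of $B_j$. For one $j$ this happens at arbitrarily late times. By (2) and $\kappa>0$, $x_j(t)$ can be an endpoint of $B_j$ only if $x_j$ was at that same endpoint at all earlier times. So $x_j$ is constant on the trajectory, and hence on $M$. This is a contradiction.

Thus $M$ is a single point, and by invariance it is a fixpoint. ∎

**Theorem 5.** A regular, resilient, non-expansive semantics is a pointwise limit of regular, resilient semantics that converge for all graphs with $h=1$.

**Proof.** For $\lambda\in(0,1)$, put
$$F_\lambda(w;A,S)=\varphi^{-1}\big((1-\lambda)\varphi(w)+\lambda\varphi(F(w;A,S))\big)$$
if $\varphi(w)$ is finite, and $F_\lambda(w;A,S)=w$ otherwise.

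If $\varphi(0)=-\infty$, then $F_\lambda$ is continuous at $w=0$, because resilience makes $\varphi(F)$ locally bounded above there. The case $\varphi(1)=\infty$ is symmetric. The other parts of regularity, and resilience, are inherited from $F$.

By Lemma 1, $F_\lambda\to F$ pointwise as $\lambda\to1$. The update map of $F_\lambda$ sends $X$ to $X$ and contracts $d$ by the factor $\lambda$. So its iteration converges. ∎

The passage to limits cannot be omitted.

**Example 1.** Let $F$ add to $w$ the number $\frac12(\max S-\max A)$, clipped to absolute value at most $w(1-w)$, where $\max\emptyset=0$. This semantics is regular, resilient and non-expansive in the identity scale. As in [10], take two arguments that attack themselves and support each other. With weights $(0.55,0.45)$ and $h=1$, the iteration alternates between this vector and $(0.5,0.5)$.

**Proof of Theorem 2(i).** Assume $\varepsilon<1$. Let $c$ clip each coordinate to $I=[\varepsilon/2,1-\varepsilon/2]$, and let $L$ be the length of $\varphi(I)$. The map $V=\varphi\circ c\circ U\circ\varphi^{-1}$ on $\varphi(I)^n$ is non-expansive in the maximum norm. For any $y^0$, the sequence $y^{k+1}=(1-\lambda)y^0+\lambda V(y^k)$ satisfies
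$$\|V(y^k)-y^k\|_\infty\le\|V(y^k)-y^{k+1}\|_\infty+\|y^{k+1}-y^k\|_\infty\le(1-\lambda+\lambda^k)L.$$
The map $\varphi^{-1}$ is uniformly continuous. So there are $\lambda<1$ and $k$, independent of the graph, for which $x=\varphi^{-1}(y^k)$ satisfies $\|c(U(x))-x\|_\infty\le\varepsilon/4$. Then $x$ is a $\frac34\varepsilon$-solution.

Since $V$ is non-expansive, rounding errors accumulate at most linearly over the $k$ rounds. A fixed precision and fixed finite tables for $\varphi$ and $\varphi^{-1}$ therefore suffice. ∎

## 5 Divergence

We now show that a regular, amplifying semantics can compute Boolean expressions.

For $0<p<q<1$, the *test* $[x:p,q]$ is true on a box if the interval of $x$ lies in $[q,1]$. It is false if that interval lies in $[0,p]$, and undecided otherwise. *Expressions* are built from tests with $\neg,\vee,\wedge$ and evaluated in Kleene's strong three-valued logic. Thus a disjunction is true if one part is true, and false if both parts are false.

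**Lemma 2.** Let $F$ be regular and amplifying. There are levels $0<\ell<r\le1$ such that, for every expression $\Phi$ and every $\eta>0$, some formula $\Gamma$ has the following properties.

- All values of $\Gamma$ lie in $[\ell-\eta,r+\eta]$.
- If $\Phi$ is true on $B$, then $\Gamma(B)\subseteq[r-\eta,r+\eta]$.
- If $\Phi$ is false on $B$, then $\Gamma(B)\subseteq[\ell-\eta,\ell+\eta]$.
- All weights and constants are rationals in $(0,1)$, and no gate has two variable leaves as inputs.

We call $\Gamma$ a *switch* for $\Phi$ of precision $\eta$. To place it in a graph, make each gate and each constant a new argument, and identify each variable leaf with some argument, called an *input*. By the last property, no multiple edges arise.

Fix $a$, $b$ and $\eta_0>0$ with $\ell+\eta_0<a<b<r-\eta_0$. A degree is *low* if it is less than $a$, and *high* if it is greater than $b$. In expressions, a bare variable $x$ stands for $[x:a,b]$.

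**Theorem 6.** If $F$ is regular and amplifying, then each scheme diverges on some graph with weights in $(0,1)$.

Lemma 2 and Theorem 6 are proved in the appendix. For $h<1$ and in continuous time, the graph passes a token around a ring of latches. A handshake keeps the token from blurring into a fixpoint, and timers initialise the ring from the initial weights.

**Proof of Theorem 2(ii).** An instance of Pure-Circuit consists of nodes, each of which is the output of exactly one constraint. The task is to assign values in $\{0,1,\bot\}$ that satisfy all constraints, which are of two types.

- NOR has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- PURIFY has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete [5, Theorem 2.1].

By Theorem 3, $F$ is amplifying. Represent each node by the root of a switch of precision $\eta_0/2$. For the output of NOR with inputs $u,v$, use $\neg(u\vee v)$. For the outputs of PURIFY with input $u$, use $[u:a,\mu]$ and $[u:\mu,b]$, where $\mu=(a+b)/2$.

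Only three fixed formulas occur, so the indegree is bounded. By uniform continuity there is $\varepsilon>0$ such that, in any $\varepsilon$-solution, each root is within $\eta_0/2$ of the value of its formula at the degrees of its inputs.

Decode degrees $\ge b$ as $1$, degrees $\le a$ as $0$, and all others as $\bot$. The NOR constraints hold, and PURIFY copies inputs in $\{0,1\}$. Finally, $u\ge\mu$ makes the first output of PURIFY $1$, and $u\le\mu$ makes the second output $0$. ∎

**Proof of Theorem 1.** Assume (a). Theorems 4 and 5 give (c)–(f). In an acyclic graph, induction along the edges gives $d(f(p),f(q))\le d(p,q)<\infty$ for $0<p<q<1$. This proves (b).

Now assume that (a) fails; resilience is not used from here on. By Theorem 3, $F$ is amplifying. By Theorem 6, no scheme converges for all graphs. This refutes (c), (d) and (f), and proves the last sentence of the theorem. A switch of precision $\eta_0$ for the test $x$ stretches $[a,b]$, which refutes (b).

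Finally, let regular semantics $F_n$ converge pointwise to $F$. For corresponding gates, $x_n\to x$ implies $g_n(x_n)\to g(x)$. Indeed, by monotonicity, $g_n(x_n)$ eventually lies between the values of $g_n$ at two corners of any small box around $x$. Hence the same graph stretches $[a,b]$ under $F_n$ for large $n$. Such an $F_n$ is not non-expansive, so it diverges on some graph with $h=1$. This refutes (e). ∎

**Corollary 1.** Let $F$ be regular and $k\ge2$. Suppose that no scale makes all gates with at most $k$ parents non-expansive. Then each scheme diverges on some graph with indegree at most $k$ and weights in $(0,1)$.

**Proof.** In Definition 5, Theorem 3, Lemma 2 and Theorem 6, allow only gates with at most $k$ parents. The proofs are unchanged, since the only gates they introduce are comparators. ∎

## 6 Comparison of Modular Semantics

Call $F$ *open-minded at $w$* if $k$ supporters of degree $1$, with no attackers, drive an argument of weight $w$ towards $1$ as $k\to\infty$, and $k$ such attackers drive it towards $0$. This is a weak form of the requirement in [13].

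**Theorem 7.** A regular semantics that is open-minded at both $0$ and $1$ is not non-expansive. Hence each scheme diverges on some graph, and finding $\varepsilon$-solutions is PPAD-hard for some $\varepsilon>0$.

**Proof.** Suppose the semantics is non-expansive with scale $\varphi$. By Lemma 1, both $\varphi(0)$ and $\varphi(1)$ are finite. Choose $m$ with $d(0,m)=d(m,1)$.

Consider the gate of weight $0$ with $k$ attackers and $k$ supporters. Its value is $0$ when all parents have degree $m$. Moving the attackers to $0$ and the supporters to $1$ moves the input by $d(0,m)$. So the new value is at most $m<1$, for every $k$. By (R2), this contradicts open-mindedness at $0$. ∎

The obstruction disappears once the two extreme weights are excepted. Write $\Sigma A$ and $\Sigma S$ for the sums of the degrees, and define the *log-ratio semantics* by
$$\alpha(A,S)=\log\frac{1+\Sigma S}{1+\Sigma A},\qquad \iota(s,w)=\frac{we^{s/2}}{1-w+we^{s/2}}.$$
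Explicitly,
$$F(w;A,S)=\frac{w\sqrt{1+\Sigma S}}{w\sqrt{1+\Sigma S}+(1-w)\sqrt{1+\Sigma A}}.$$

**Theorem 8.** Log-ratio semantics is well-behaved and resilient, and it converges for all graphs under every scheme. For $w\in(0,1)$, it is strictly monotone in every parent and open-minded. Indeed, whatever the existing parents are, adding supporters of any fixed positive degree drives the value to $1$, and adding such attackers drives it to $0$.

**Proof.** The function $\alpha$ depends only on $\Sigma S$ and $\Sigma A$. It is continuous, strictly increasing in $\Sigma S$, strictly decreasing in $\Sigma A$, and has the sign of $\Sigma S-\Sigma A$. These facts give the essential characteristics of [10] for $\alpha$. The function $\iota$ is continuous and strictly increasing in $w$. It is strictly increasing in $s$ for $w\in(0,1)$, and it equals $w$ if $s=0$ or $w\in\{0,1\}$. These facts give the essential characteristics for $\iota$. Resilience, strict monotonicity and the two limits can be read off the formula.

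For convergence, let $k$ be the maximal indegree. Arguments of weight $0$ or $1$ are constant. For the others, put $y_i=\log\frac{x_i}{1-x_i}$. The update becomes
$$y_i\mapsto\log\frac{w_i}{1-w_i}+\tfrac12\log(1+\Sigma S_i)-\tfrac12\log(1+\Sigma A_i).$$
Since $dx_j/dy_j=x_j(1-x_j)\le x_j$, the absolute row sums of the Jacobian are at most
$$\frac12\left(\frac{\Sigma S_i}{1+\Sigma S_i}+\frac{\Sigma A_i}{1+\Sigma A_i}\right)\le\frac{k}{k+1}.$$
So the iteration with $h=1$ converges geometrically. The gates are smooth, and Theorem 1 covers the other schemes. ∎

The change of scale is needed here. In the ordinary metric, the gate of weight $\frac12$ with $k$ supporters has Lipschitz constant at least $k/8$. The criteria of [10, 13] therefore do not apply for large $k$.

**Theorem 9.** Under each scheme, Euler-based semantics diverges on some graph of indegree at most $5$.

**Proof.** The rule $F(w;A,S)=1-(1-w^2)/(1+we^{\Sigma S-\Sigma A})$ is regular on $[0,1]$ and has Lipschitz gates. Take $w=0.08$ and five supporters of common degree $x$. The value is below $0.19$ for $x=0.2$ and above $0.72$ for $x=0.7$. So this gate is non-expansive in no scale, and Corollary 1 applies. ∎

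Hence the convergence theorem of [10] for indegree at most $4$ is optimal. Table 1 collects the consequences.

| semantics | scale | behaviour under each scheme | ref. |
|---|---|---|---|
| max Euler-based [10] | identity | converges for all graphs | [10], Thm. 1 |
| log-ratio | $\log\frac{x}{1-x}$ | converges for all graphs | Thm. 8 |
| Euler-based [2] | none | diverges on some graph | Thm. 9 |
| quadratic energy [12], DF-QuAD [16], ratio-sensitive [1] | none | diverges on some graph | Thm. 7 |

*Table 1: Overview of semantics. Approximate evaluation is PPAD-hard in the last two rows.*

## 7 Related Work

The closest work is that of Mossakowski and Neuhaus [10]. We take from it the modular framework, the characteristics and the aim of proving theorems about all well-behaved semantics at once. Their general divergence theorem concerns *sum* and $h=1$.

Potyka [12, 13] introduced the continuous scheme and the sufficient condition in terms of Lipschitz constants. The balance between open-mindedness and conservativeness is studied further in [15]. Alfano et al. [1] give sufficient conditions for convergence that use strongly connected components and sign patterns of the graph. Yin et al. [20] report that continuous evaluation resolves all known cases of divergence. For regular, resilient semantics, Theorem 1 determines exactly when it succeeds on all graphs. Wang and Shen [19] obtain convergence for all graphs with bilateral semantics. These carry two degrees per argument and lie outside our setting.

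The converses of Banach's theorem by Bessaga [3] and Meyers [9] produce a metric for a single map. Rota and Strang [17] produce a common norm for a bounded semigroup of matrices. Theorem 3 produces one coordinate on $[0,1]$ that serves all graphs simultaneously. Its ratio of covering numbers follows Haar [7].

Averaged iteration of maps that are non-expansive for a norm is classical [8]. The proof of Theorem 4 adapts the extremal-coordinate arguments of [18, 4] to averaging in different coordinates. The handshake in the appendix borrows an idea from asynchronous circuits [11]. The influence function of log-ratio semantics is the sigmoid one of [10], in the logistic form of [14].

## 8 Conclusion and Future Work

Regular semantics on $[0,1]$ fall into two classes. In the first, one scale makes every update non-expansive, and with resilience damped iteration always converges. In the second, acyclic graphs amplify small variations, every scheme diverges on some graph, and approximate evaluation is PPAD-hard. A single stretched interval places a semantics in the second class. The first class still contains semantics in which every parent counts and weak evidence accumulates.

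For $h=1$, our characterisation is exact only up to limits of semantics, and Example 1 shows that boundary cases can oscillate. We do not know whether resilience can be dropped from Theorem 4. Domains with negative degrees also remain open, because *strengthening* and *weakening* provide no comparators there. Finally, our divergent graphs are large, and it would be useful to know how small they can be for the common semantics.

## References

1. G. Alfano, S. Greco, L. La Cava, F. Parisi, I. Trubitsyna. Ratio-sensitive gradual semantics for quantitative bipolar argumentation frameworks. arXiv:2605.02551, 2026.
2. L. Amgoud, J. Ben-Naim. Evaluation of arguments in weighted bipolar graphs. ECSQARU 2017.
3. C. Bessaga. On the converse of the Banach fixed-point principle. *Colloq. Math.* 7, 1959.
4. V. S. Borkar, K. Soumyanath. An analog scheme for fixed point computation I: Theory. *IEEE Trans. Circuits Syst. I* 44, 1997.
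5. A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. FOCS 2022; arXiv:2209.15149.
6. P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artif. Intell.* 77, 1995.
7. A. Haar. Der Massbegriff in der Theorie der kontinuierlichen Gruppen. *Ann. of Math.* 34, 1933.
8. S. Ishikawa. Fixed points and iteration of a nonexpansive mapping in a Banach space. *Proc. Amer. Math. Soc.* 59, 1976.
9. P. R. Meyers. A converse to Banach's contraction theorem. *J. Res. Nat. Bur. Standards* 71B, 1967.
10. T. Mossakowski, F. Neuhaus. Modular semantics and characteristics for bipolar weighted argumentation graphs. arXiv:1807.06685, 2018.
11. D. E. Muller, W. S. Bartky. A theory of asynchronous circuits. *Proc. Int. Symp. on the Theory of Switching*, 1959.
12. N. Potyka. Continuous dynamical systems for weighted bipolar argumentation. KR 2018.
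13. N. Potyka. Extending modular semantics for bipolar weighted argumentation. AAMAS 2019; arXiv:1809.07133.
14. N. Potyka. Interpreting neural networks as quantitative argumentation frameworks. AAAI 2021.
15. N. Potyka, R. Booth. Balancing open-mindedness and conservativeness in quantitative bipolar argumentation (and how to prove semantical from functional properties). KR 2024.
16. A. Rago, F. Toni, M. Aurisicchio, P. Baroni. Discontinuity-free decision support with quantitative argumentation debates. KR 2016.
17. G.-C. Rota, G. Strang. A note on the joint spectral radius. *Indag. Math.* 22, 1960.
18. P. Tseng, D. P. Bertsekas, J. N. Tsitsiklis. Partially asynchronous, parallel algorithms for network flow and other problems. *SIAM J. Control Optim.* 28, 1990.
19. Z. Wang, Y. Shen. Convergent semantics for weighted bipolar argumentation. AAAI 2026.
20. X. Yin, N. Potyka, A. Rago, F. Toni. Contrastive explanations in quantitative bipolar argumentation frameworks. arXiv:2609.02399, 2026.

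## A Proofs

Throughout the appendix, $F$ is regular and amplifying.

### A.1 Proof of Lemma 2

*Step 1: steep formulas.* There are formulas whose ranges on $J_{1/n}$ have lengths bounded away from $0$. Passing to a subsequence gives $a_0<b_0$ such that, for every $\delta$, some formula $\Gamma$ has $\Gamma(J_\delta)\supseteq[a_0,b_0]$.

Call a variable leaf *positive* if its path to the root contains an even number of attacks, and *negative* otherwise. By (R1), $\Gamma$ is non-decreasing in its positive leaves and non-increasing in its negative leaves.

Given $n\ge2$, use (R3) to choose $\delta$ such that $C_{1/2}(x,\frac12)$ and $C_{1/2}(\frac12,x)$ differ from $\frac12$ by at least $\delta$ for $x=\frac12\pm\frac1n$. In the corresponding $\Gamma$, substitute the first comparator for each positive leaf and the second for each negative leaf. The resulting formula $H_n$ is non-decreasing in every variable leaf, and
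$$H_n(\tfrac12-\tfrac1n)\le a_0,\qquad H_n(\tfrac12+\tfrac1n)\ge b_0.$$
By Helly's selection theorem, a subsequence converges pointwise to a non-decreasing function $H$. Its left and right limits at $\frac12$ satisfy $\ell<r$.

If $\ell=0$, replace each $H_n$ by $C_{1/2}(H_n,\theta)$ for a small $\theta\in(0,r)$. The new limits satisfy $0<\ell<\frac12<r$. So we may assume $\ell>0$. Choose $a,b,\eta_0$ as in Section 5.

*Step 2: compression.* Given $\theta\in(0,1)$ and $\rho\in(0,\frac12)$, we construct a formula $Z$ with values in $J_\rho$ such that $Z(x)-\frac12$ has the sign of $x-\theta$.

For $v\in(0,1)$, the function $E=C_v(\cdot,1)$ is continuous and non-decreasing, and $E(0)<E(1)=v$. All but countably many $c\in(E(0),v)$ have a unique preimage under $E$. Fix such a $c$, with preimage $x_0\in(0,1)$, and put
$$Z(x)=C_{1/2}\big(E(C_{x_0}(x,\theta)),\,c\big).$$
This formula is non-decreasing and has the required sign, by (R2) and (R3). Both inputs of the outer comparator lie in $[0,v]$, and $C_{1/2}(0,0)=\frac12$. So its values lie in $J_\rho$ if $v$ is small.

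*Step 3: tests.* For the test $[x:p,q]$, take $\theta=(p+q)/2$. Choose $\rho$ with $H(\frac12-\rho)>\ell-\eta$ and $H(\frac12+\rho)<r+\eta$. We have $H(Z(p))\le\ell$ and $H(Z(q))\ge r$.

The formula $H_n(Z)$ is non-decreasing in every variable leaf, so its range on an interval is determined by the endpoints. For large $n$ in the subsequence, it therefore has the first three properties in the lemma. For the negated test, use $C_{x_0}(\theta,x)$ inside $Z$.

*Step 4: connectives.* Suppose that $\Phi$ and $\Psi$ have switches of every precision. Substituting a switch for $\Phi$ of precision $\eta_0$ into a switch for $\neg x$ gives a switch for $\neg\Phi$.

For the disjunction, choose $\theta\in(\ell,r)$ so close to $r$ that $c_0=C_\ell(\ell,\theta)$ and $c_1=C_\ell(r,\theta)$ satisfy
$$c_0<\ell<c_1<r.$$
Let $X$ and $Y$ be switches for $\Phi$ and $\neg\Psi$, and consider the formula $C_{1/2}(X,C_\ell(Y,\theta))$. Up to errors that vanish with the precision of $X$ and $Y$, the inputs of its outer comparator are as follows.

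| case | first input | second input |
|---|---|---|
| $\Phi$ true | $r$ | at most $c_1$ |
| $\Psi$ true | at least $\ell$ | $c_0$ |
| both false | $\ell$ | $c_1$ |

For sufficiently precise $X$ and $Y$, there are thus $0<p<\frac12<q<1$ such that the value is at least $q$ in the first two cases and at most $p$ in the third. Substituting this formula into a switch for $[x:p,q]$ gives a switch for $\Phi\vee\Psi$. Conjunction follows by De Morgan's law.

*Step 5: the last property.* Every variable leaf enters a comparator whose other input is a constant. Carry out the construction with precision $\eta/2$, and then move the finitely many weights and constants to nearby rationals in $(0,1)$. By uniform continuity, the result has precision $\eta$. ∎

### A.2 Delays and Timers

Fix a scheme.

**Lemma 3.** For every expression $\Phi$ and every $\eta>0$, there are a switch and an integer $\tau\ge1$ such that, in any graph containing the switch, its root $z$ satisfies the following at all times $t\ge\tau$.

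- **(D1)** $U(x(t))_z\le r+\eta$.
- **(D2)** If $\Phi$ is true on a box that contains the inputs throughout $[t-\tau,t)$, then $|z(t)-r|\le\eta$. If $\Phi$ is false on such a box, then $|z(t)-\ell|\le\eta$.

**Proof.** Take a switch of precision $\eta/2$. We claim that for every gate or constant in it, and every $\nu>0$, there is $\tau$ with the following property. If $t\ge\tau$ and the inputs lie in a box $B$ throughout $[t-\tau,t)$, then the degree of that node at time $t$ is within $\nu$ of the range of its subformula on $B$.

Constants never move. For a gate, choose $\tau'\ge1$ with $\kappa^{\tau'}\le\nu/2$. By induction and uniform continuity, for large $\tau$ its update value is within $\nu/2$ of its range throughout $[t-\tau',t)$. Now (2) proves the claim.

The claim for the root gives (D2). The claim for the parents of the root, with $B$ the whole cube, gives (D1). ∎

We call this a *timed switch* with error $\eta$ and delay $\tau$. Any larger delay works too.

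Take a timed switch for the test $x$ with error $\eta_0$. Let $\Lambda$ be the graph obtained by using its root $y$ as its own input.

**Lemma 4.** Suppose the scheme converges on $\Lambda$. Then there is a time $e_0$ such that, for every $L$, some graph has an argument $\pi$ that is high throughout $[e_0,L]$ and low from some later time on.

We call $\pi$ a *timer*.

**Proof.** Put $n$ copies of the switch in series, with a parentless argument as the first input. Let $y_n$ be the last root. We show that $y_n\to y$ uniformly on $[0,L]$ as $n\to\infty$.

In discrete time, induction shows that the $k$-th copy agrees with $\Lambda$ up to time $k-1$. In continuous time, let $\Delta_k(t)$ be the largest difference between corresponding arguments of the $k$-th copy and $\Lambda$, and put $\Delta_0=1$. The Lipschitz condition gives
$$\Delta_k(t)\le c\int_0^t(\Delta_k+\Delta_{k-1})$$
for a constant $c$. By Gronwall's inequality, $\Delta_k(t)\le ce^{cL}\int_0^t\Delta_{k-1}$ on $[0,L]$. Hence $\Delta_n\le(ce^{cL}L)^n/n!\to0$.

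Let $y^*=\lim y(t)$. Suppose first that $y^*<b$. Choose $y^*<p'<p<b$, and a time $e$ from which $y\le p'$. Give the first input weight $b$. For large $n$ we have $y_n\le p$ on $[e,L]$, while repeated use of (D2) shows that $y_n$ is eventually high. Let $\pi$ be the root of a timed switch for $\neg[y_n:p,b]$ with error $\eta_0$. Its delay does not depend on $L$, so we take $e_0$ to be $e$ plus this delay.

If $y^*\ge b$, give the first input weight $a$. The same argument then applies with the test $[y_n:a,(a+b)/2]$. ∎

### A.3 Proof of Theorem 6

If the scheme diverges on $\Lambda$, we are done. Otherwise timers are available. All graphs below have weights in $(0,1)$.

**Case $h=1$.** Let $\Gamma^+$ and $\Gamma^-$ be switches of precision $\eta_0$ for $x\vee\pi$ and $x\wedge\neg\pi$, of height at most $D$. Put $s=e_0+2D$, and take a timer $\pi$ that is high on $[e_0,s]$. Choose $N>D$ such that $\pi$ is low from time $s+N-2D$ on.

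For $j\in\mathbb Z/2N\mathbb Z$, let $x_j$ be the root of a copy of $\Gamma^+$ if $0\le j<N$, and of $\Gamma^-$ otherwise. In this copy, identify each $x$-leaf at depth $k$ with $x_{j-k}$. For $t\ge D$, the degree $x_j(t)$ is the value of the formula when the leaves at depth $k$ take the values $x_{j-k}(t-k)$ or $\pi(t-k)$.

Put
$$u(t)=x_{t-s+D}(t),\qquad v(t)=x_{N+t-s+D}(t).$$
For $s-D\le t\le s$, the timer makes $u(t)$ high and $v(t)$ low. We show by induction that this persists.

The $x$-leaves that determine $u(t)$ carry values among $u(t-1),\dots,u(t-D)$, so they are high. Likewise those that determine $v(t)$ are low. For $t<s+N-D$, the degree $u(t)$ is computed by $\Gamma^+$ and $v(t)$ by $\Gamma^-$, so the timer is irrelevant. At all later times the $\pi$-leaves are low, and both formulas copy the truth value of $x$.

Thus $x_0$ is high infinitely often and low infinitely often.

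**Case $\kappa>0$.** This covers $h<1$ and continuous time.

*The ring.* The ring has stages $j\in\mathbb Z/3K\mathbb Z$, where $K$ is chosen last. Stage $j$ consists of two timed switches, with roots $y_j$ and $z_j$, for the expressions
$$\begin{aligned}
y_j:&\quad (y_j\vee z_j)\wedge\neg y_{j+K}\wedge\neg\pi,\\
z_j:&\quad \big(y_j\vee[z_{j-1}:r-2\eta,\,r-\eta]\vee\sigma_j\big)\wedge\neg y_{j+K}\wedge\neg\pi.
\end{aligned}$$
First choose the switch for $y_j$, with error $\eta_0$ and delay $\tau_0$, and put $T=2\tau_0$. Next choose $\eta\le\eta_0$ with $r-3\eta\kappa^{-T}>b$. Then choose the switch for $z_j$, with error $\eta$ and delay $\tau\ge\tau_0$. These choices do not depend on $K$.

Call a stage *idle* if both its roots are low. Call $z_j$ *ripe* if $z_j\ge r-2\eta$. By (2) and (D1), for $\tau\le s\le t$,
$$r+\eta-z_j(t)\ge\kappa^{t-s}\big(r+\eta-z_j(s)\big).$$
By the choice of $\eta$, this yields the handshake:
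$$\text{if } t\ge\tau+T \text{ and } z_j(t)\text{ is ripe, then } z_j\text{ is high throughout }[t-T,t]. \tag{7}$$

*Initialisation.* For $j\ne0$, let $\sigma_j$ be a parentless argument of weight $\ell$. Let $\sigma_0$ be the root of a timed switch for $\neg\pi'\wedge\pi''$ with error $\eta_0$ and delay $\tau_1$. Put $e_1=e_0+\tau_1$. Choose three timers in turn.

- The timer $\pi$ is high on $[e_0,e_1+2\tau]$. Fix $L$ such that $\pi$ is low from time $L-2\tau$ on. In particular, $L>e_1+4\tau$.
- The timer $\pi'$ is high on $[e_0,L]$.
- The timer $\pi''$ stays high for time $\tau+\tau_1$ after $\pi'$ has become low for good.

Then $\sigma_0$ is low on $[e_1,L]$, high on some later interval of length $\tau$, and low from some time $L+R$ on. Choose $K\ge2$ with $(K-1)T\ge R+2\tau$.

The timer $\pi$ makes all stages idle on $[e_1+\tau,e_1+2\tau]$, and they remain idle up to time $L$. Otherwise there would be a first time $t$ at which some root is not low. Its expression would be false on a box containing its inputs throughout $[t-\tau,t)$, contradicting (D2). We use this *first-time argument* again below.

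*The invariant.* Put $t_{-1}=L$. For $n\ge0$, let $t_n$ be the first time after $t_{n-1}$ at which $z_n$ is ripe, with stage indices read modulo $3K$. We prove by induction on $n\ge-1$:

1. $t_n$ is finite, and $t_n\ge t_{n-1}+T$ if $n\ge0$.
2. The stages $n+1,\dots,\max(n+K+1,\,2K-1)$ are idle on $[t_n-\tau,t_n]$.
3. For $\max(0,n-K+1)\le j\le n$, the root $y_j$ is high on $[t_j-\tau_0,t_n]$.

This holds for $n=-1$. Assume it up to $n$. Let $I=[t_n,t_{n+1}]$, or $I=[t_n,\infty)$ if $z_{n+1}$ never becomes ripe. The timer $\pi$ is low at all times used below.

*The stages listed in (2), except $n+1$, stay idle on $I$.* The root $z_{n+1}$ is not ripe on $[t_n-\tau,t_{n+1})$. Also $\sigma_j$ is low for each stage in question: such a $j$ is a multiple of $3K$ only if $n\ge2K-1$, and then $t_n-\tau\ge L+R$. The first-time argument, applied to these stages together, proves the claim.

*For $\max(0,n-K+2)\le j\le n$, the root $y_j$ stays high on $I$.* Stage $j+K$ is idle, so the expression for $y_j$ is true as long as $y_j$ is high. The first-time argument applies again.

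*The time $t_{n+1}$ is finite.* Suppose not. If $n=-1$, the high interval of $\sigma_0$ makes $z_0$ ripe. If $n\ge0$, then $y_n$ stays high forever, and the stages $n+K$ and $n+K+1$ stay idle. By (D2), $z_n\ge r-\eta$ from time $t_n+\tau$ on. So $z_{n+1}$ is ripe at time $t_n+2\tau$. Both cases are contradictory.

*Stage $n+1$ latches.* By (7), $z_{n+1}$ is high on $[t_{n+1}-T,t_{n+1}]$. It was low at time $t_n$, so $t_{n+1}>t_n+T$. Stage $n+K+1$ is idle, so (D2) makes $y_{n+1}$ high on $[t_{n+1}-\tau_0,t_{n+1}]$. This establishes items 1 and 3 for $n+1$.

*One more stage is reset.* For item 2, only stage $j=n+K+2$ remains, and only if $i=n-K+2\ge0$. Since $j+K\equiv i\pmod{3K}$, both expressions of stage $j$ contain the conjunct $\neg y_i$. The root $y_i$ is high on $[t_i,t_{n+1}]$, an interval of length at least $(K-1)T\ge2\tau$. By (D2), stage $j$ is idle on $[t_{n+1}-\tau,t_{n+1}]$.

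This completes the induction. For every multiple $n$ of $3K$, the argument $z_0$ is low at time $t_{n-1}$ and high at time $t_n$. Since $t_n\to\infty$, the scheme diverges. ∎
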